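# How Far Ahead Can a Heavy-Tailed Renewal Count Be Forecast?

Claude

*Autonomous unpublished manuscript*

**Abstract**—The renewal function is the sum of the overload probabilities $P(N(t)\ge j)$. We estimate these probabilities individually, in relative error, from $n$ inter-arrival times with tail $cy^{-1/\xi}(1+O(y^{-\delta}))$. For probabilities between $e^{-x}$ and $1/2$ we find the minimax rate, locally in $\xi>0$, whenever $x$, $t/x$ and $EN(t)/\sqrt n$ exceed a constant. A peaks over threshold estimator attains it. We deduce the exact range of horizons $t\to\infty$ for which the distribution function of $N(t)$ can be estimated consistently. With $k_n=n^{2\delta\xi/(1+2\delta\xi)}$, the range is $t=o(n)$ for $\xi\le1/2$, $t=o(nk_n^{(\xi-1/2)/(1-\xi)})$ for $1/2<\xi<1$, $\log t=o(k_n^{1/4})$ for $\xi=1$, and $\log t=o(k_n^{1/2})$ for $\xi>1$. In this model, therefore, the law of the count can be learned over periods much longer than the record exactly when $\xi>1/2$.

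**Keywords**—Renewal process, heavy tails, peaks over threshold, large deviations, minimax rate.

## I. INTRODUCTION AND MOTIVATION

Counts of packets, calls or failures are often modelled by renewal processes, and capacity must be planned from a single past record. The expected load is only part of what the planner needs. One also needs the probability that a given capacity will be exceeded. That probability may be very small, and the planning period may be much longer than the record.

Let $X_1,X_2,\dots$ be independent non-negative random variables with distribution function (df) $F$ and tail $\bar F=1-F$. Put $S_0=0$, $S_j=X_1+\dots+X_j$ and $N(t)=\max\{j:S_j\le t\}$. The overload probabilities and the renewal function are
$$Q_j=P(N(t)\ge j)=F^{*j}(t),\qquad H_F(t)=\sum_{j\ge1}Q_j. \tag{1}$$
We observe $n$ inter-arrival times and ask which terms of (1) can be estimated, and how well.

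The sum $H_F$ has received much attention. Nonparametric estimators are studied by Frees [8] and Grübel and Pitts [9], and for infinite variance by Bebbington, Davydov and Zitikis [3]. Necir, Rassoul and Meraghni [17] and Rassoul [20], our starting point, insert a peaks over threshold (POT) fit into a two-term expansion of $H_F$. They build on Johansson's estimator of a heavy-tailed mean [16]; see also Peng [18].

For the law of a heavy-tailed sum, Athreya [1] showed that the ordinary bootstrap fails. Hall and Jing [11] and Cornea-Madeira and Davidson [5] study remedies for the centred sum of $n$ terms. Feuerverger [7] studies the empirical saddlepoint approximation. Closest to our question, Huang, Lam and Liu [14] show, for regularly varying tails with finite variance, that truncating the input law can ruin an estimate of $P(S_j>t)$. Their sample size requirements are heuristic, and they examine POT corrections numerically. We know of no earlier minimax result for the relative error in (1).

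Some tail assumption is unavoidable. Mixing $F$ with an atom of weight $1/n$ beyond $t$ multiplies $Q_j$ by $(1-1/n)^j$, and $n$ observations cannot detect this reliably. So without a model the terms with $j\ge n$ cannot be estimated consistently in ratio.

In this paper we work under a second-order Pareto condition and allow every tail index. We show that the condition does not carry us beyond the record when $\xi\le1/2$. It carries us polynomially further when $1/2<\xi<1$, and to stretched exponential horizons when $\xi\ge1$. No density or non-arithmetic assumption is made.

The main tool is a stability inequality for the ratio $G^{*j}(t)/F^{*j}(t)$, Proposition 3, which yields both the upper and the lower bounds. Its proof combines exponential tilting, as in Bahadur and Ranga Rao [2] and Jain and Pruitt [15], with Esseen's smoothing method. The lower bound uses a two-point construction in the spirit of Hall and Welsh [12].

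Section II describes the model and the POT fit. Section III states the results, Section IV makes the rates explicit, and Section V contains the proofs.

## II. ASSUMPTIONS, NOTATIONS AND THE POT METHOD

### A. Distribution functions

Fix $A,\delta>0$, $B>1$ and an interval $[\alpha_1,\alpha_2]\subset(0,\infty)$. For $\alpha=1/\xi$ in this interval, let $\mathcal F(\alpha)$ be the set of df's on $[0,\infty)$ such that, for some $c_F\in[1/B,B]$,
$$|y^\alpha\bar F(y)-c_F|\le Ay^{-\delta},\qquad y\ge1. \tag{2}$$
The slowly varying factor allowed in the remainder in [20] can be absorbed by lowering $\delta$ slightly.

Let $w(y)=1\wedge y^{-\alpha}$ be the tail of a standard Pareto variable $Y$. By (2) and monotonicity, there is a constant $K$ such that every $F\in\mathcal F(\alpha)$ satisfies, on $[0,\infty)$,
$$K^{-1}w\le\bar F\le Kw. \tag{3}$$

Since our rates depend on $\alpha$, minimax statements refer to the local class
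$$\mathcal F_{n,t}(\alpha)=\bigcup\{\mathcal F(\alpha'):|\alpha'-\alpha|\le1/\log(nt)\},\qquad \alpha_1<\alpha<\alpha_2 .$$

The letters $c,C$ denote positive constants depending only on parameters that have been fixed, and $\asymp$ means equality up to such constants. They never depend on $n$, $F$, or the quantities $t,x,u$ below. The symbol $O_P$ is uniform in the same sense, for large $n$.

### B. The POT method

For a threshold $u$ put $k=nu^{-\alpha}$. Fix $D\ge e^{1/(2\delta)}$ and call $u$ *admissible* if $\log^2n\le k\le Du^{2\delta}$. The balanced choice is
$$u_n=n^{1/(\alpha+2\delta)},\qquad k_n=u_n^{2\delta}=n^{2\delta\xi/(1+2\delta\xi)}.$$
Let $F_n$ be the empirical df. We attach a generalized Pareto tail to it:
$$1-\widehat F(y)=\begin{cases}\bar F_n(y),&y\le u,\\ \bar F_n(u)\,\big(1+\hat\xi(y-u)/\hat\beta\big)^{-1/\hat\xi},&y>u.\end{cases}$$
Here $\hat\xi$ is the average of $\log(X_i/u)$ over the exceedances and $\hat\beta=\hat\xi u$. If there are no exceedances, $\widehat F=F_n$. Any other fit may be used, provided that
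$$|\hat\xi-\xi|+|\hat\beta/(\xi u)-1|=O_P(k^{-1/2}). \tag{4}$$

### C. The scales of the problem

For $v\ge1$ define
$$m(v)=E(Y\wedge v),\quad V(v)=E(Y\wedge v)^2,\quad \nu(v)=\frac{v^2}{V(v)},\quad \tau(v)=\nu(v)m(v).$$
Informally, a sum of $\nu(v)$ inter-arrival times has size $\tau(v)$ and fluctuations of size $v$. The function $\nu$ is nondecreasing, and $\tau$ increases continuously from $1$ to $\infty$, with $v\le\tau(v)\le v^3$. By Erickson's inequality [6] and (3), $1+H_F(t)\asymp t/m(t)$.

Given a horizon $t$ and a depth $x\in[1,t]$, define $v=v(t,x)$ by $\tau(v)=t/x$. Put
$$a(v)=\sqrt{\frac{V(u\wedge v)}n}+\frac1{\sqrt k}\int_0^vw(y)\log_+\frac yu\,dy,\qquad R=\frac{x\,\nu(v)\,a(v)}v. \tag{5}$$
We write $R^*=R^*(t,x)$ for the value of $R$ at $u=u_n$. It is evaluated in Table I.

## III. THE ESTIMATOR AND THE MAIN RESULTS

Our estimator is $\widehat Q_j=\widehat F^{*j}(t)$. The loss of an arbitrary estimator $\widetilde Q$ is its worst relative error down to level $e^{-x}$:
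$$L(\widetilde Q)=1\wedge\sup\big\{|\widetilde Q_j/Q_j-1|:\ e^{-x}\le Q_j\le1/2\big\},\qquad\sup\emptyset=0.$$

**Theorem 1:** Uniformly in $\alpha\in[\alpha_1,\alpha_2]$, $F\in\mathcal F(\alpha)$, admissible $u$ and $1\le x\le t$,
$$L(\widehat Q)=O_P(R+1/v).$$

**Theorem 2:** Fix $\alpha\in(\alpha_1,\alpha_2)$. There are $c,x_0>0$ such that the following holds for large $n$. If $x_0\le x\le t$ and $1/v\le c(1\wedge R^*)$, then every estimator satisfies
$$\sup_{F\in\mathcal F_{n,t}(\alpha)}P_F\big(L(\widetilde Q)\ge c(1\wedge R^*)\big)\ge\tfrac14 .$$

The threshold $u_n$ is admissible throughout $\mathcal F_{n,t}(\alpha)$, and $v$ and $R$ vary there by bounded factors (Lemma 1(d)). Also $vR^*\ge t/(m(t)\sqrt n)$. Hence **$1\wedge R^*$ is the minimax rate** over this class as soon as $x$, $t/x$ and $H_F(t)/\sqrt n$ exceed a constant.

The next theorem identifies the forecasting horizon.

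**Theorem 3:** Fix $\alpha=1/\xi\in(\alpha_1,\alpha_2)$ and let $t=t_n\to\infty$. There is an estimator with $\sup_j|\widetilde Q_j-Q_j|\to0$ in probability, uniformly over $\mathcal F_{n,t}(\alpha)$, if and only if
$$\begin{cases}t=o(n),&\xi\le1/2,\\ t=o\big(n\,k_n^{(\xi-1/2)/(1-\xi)}\big),&1/2<\xi<1,\\ \log t=o(k_n^{1/4}),&\xi=1,\\ \log t=o(k_n^{1/2}),&\xi>1.\end{cases} \tag{6}$$
Under (6), $\widehat Q$ with $u=u_n$ is such an estimator. If in addition $\xi>1/2$, then in the same sense
$$\sup_{j\ge1}\Big|\frac{1-\widehat Q_j}{1-Q_j}-1\Big|\to0. \tag{7}$$

When the $X_i$ are claim amounts, $1-Q_j$ is the probability that $j$ claims exceed the capital $t$. Under (6) and $\xi>1/2$, statement (7) covers all these probabilities at once, however small they are.

The threshold $u_n$ depends on $\alpha$ and $\delta$. To reach a prescribed accuracy $\varepsilon\in(0,1)$, neither has to be known. Suppose the record has $2n$ observations. From one half, compute Hill's estimator of $\alpha$ with $k_0=\lceil\log^2(nt)\rceil$ upper order statistics, and project it on $[\alpha_1,\alpha_2]$ to get $\tilde\alpha$. Let $\hat u$ be the largest $u\ge2$ for which $k\ge\log^3n$ and $R\le\varepsilon$, both computed with $\tilde\alpha$. Build $\widehat Q$ from the other half with threshold $\hat u$. If a step is undefined, set $\widehat Q=0$.

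**Theorem 4:** For every $\eta>0$ there is $C$ such that the following holds for large $n$. For all $\varepsilon\in(0,1)$, $\alpha\in[\alpha_1,\alpha_2]$, $F\in\mathcal F(\alpha)$ and $1\le x\le t$ with $R^*+1/v\le\varepsilon/C$, this estimator satisfies $P(L(\widehat Q)>C\varepsilon)\le\eta$.

This concerns a prescribed accuracy. We do not claim that the rate $R^*$ itself is attained adaptively. For the tail index, that stronger form of adaptation has an iterated logarithmic cost [4].

## IV. EXPLICIT RATES AND EXAMPLES

Write $\ell(y)=1+\log_+(y/u)$. Direct integration in (5) gives Table I, for fixed $\xi$, $u=u_n$ and $t/x\ge2$.

TABLE I. THE ORDER OF $R^*(t,x)$

| Tail index | Order of $v$ | Order of $R^*$ |
|---|---|---|
| $\xi<1/2$ | $\sqrt{t/x}$ | $\sqrt{xt/n}$ |
| $\xi=1/2$ | $\sqrt{(t/x)\log(t/x)}$ | $\sqrt{xt/n}\,\big(1\wedge\frac{\log n}{\log(t/x)}\big)^{1/2}$ |
| $1/2<\xi<1$ | $(t/x)^\xi$ | $\sqrt{xt/n}\ \wedge\ x^\xi(t/n)^{1-\xi}k_n^{1/2-\xi}$ |
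| $\xi=1$ | $(t/x)/\log(t/x)$ | $x\,\ell(v)^2\sqrt{(u\wedge v)/n}$ |
| $\xi>1$ | $t/x$ | $x\,\ell(v)\sqrt{(u\wedge v)^{\alpha}/n}$ |

The gain for $1/2<\xi<1$ has a simple interpretation. The sum $S_j$ fluctuates on the scale $j^\xi$, while the POT fit locates its centre to within $jn^{\xi-1}k_n^{1/2-\xi}$. The horizon is where these two quantities meet. The last condition in (6) has the form familiar from extreme quantile estimation [10, Ch. 4].

Table II takes $\delta=1$, as for the tail $(1+y)^{-1/\xi}$, and includes the two indices used in [20]. Its last column refers to a period as long as the record, $H_F(t)\asymp n$. The entries are computed from Table I, not simulated.

TABLE II. WHAT CAN BE ESTIMATED WHEN $\delta=1$

| $\xi$ | Horizons for the df of $N(t)$ | Depths $x\ge x_0$ with $L(\widehat Q)\to0$ |
|---|---|---|
| $\le1/2$ | $t=o(n)$ | none |
| $2/3$ | $t=o(n^{9/7})$ | $x=o(n^{1/7})$ |
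| $3/4$ | $t=o(n^{8/5})$ | $x=o(n^{1/5})$ |
| $1$ | $\log t=o(n^{1/6})$ | $x=o(n^{1/3}/\log^2n)$ |
| $2$ | $\log t=o(n^{2/5})$ | $x=o(n^{2/5}/\log n)$ |

In the last column, convergence is uniform over the local class and $t/x\to\infty$.

## V. PROOFS

We begin with two lemmas and the stability inequality.

**Lemma 1:** Let $2\le u\le n^{1/\alpha_1}$ and $v,\lambda\ge1$.

(a) We have $w(v)\le1/\nu(v)$, $\ \lambda^\gamma/2\le\nu(\lambda v)/\nu(v)\le\lambda^2$ and $\lambda^\gamma/2\le\tau(\lambda v)/\tau(v)\le\lambda^3$, where $\gamma=\alpha_1\wedge1$.

(b) We have $a(v)\le a(\lambda v)\le C\lambda a(v)$, and
$$\sup_{y\ge u\vee v}\frac{w(y)\ell(y)}{\sqrt k}\le\frac{Ca(v)}v,\qquad \frac1{\sqrt k}\int_u^{u\vee v}w\ell\le Ca(v).$$

(c) If $k\ge\log^2n$, then $\log(nt)\le C\sqrt k\,(1+R)$.

(d) Multiplying $x$ by a bounded factor, or changing $\alpha$ by $O(1/\log(nt))$, changes $v(t,x)$, $k$ and $R$ by bounded factors.

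*Proof:* (a) Clearly $V(v)\ge v^2w(v)$ and $m(v)\le m(\lambda v)\le\lambda m(v)$. Moreover
$$0\le V(\lambda v)-V(v)=2v^2w(v)\int_1^\lambda y^{1-\alpha}dy\le2V(v)(\lambda^{2-\gamma}-1).$$
These inequalities give (a).

(b) For $y\ge u$ we have $(w\ell)(\lambda y)\le\lambda^{-\alpha}(1+\log\lambda)(w\ell)(y)\le C(w\ell)(y)$. Also
$$w(u)/\sqrt k=\sqrt{w(u)/n}\le a(v)/(u\wedge v).$$
This bounds the supremum when $v\le4u$. When $v>4u$, use instead the part of the integral in (5) over $[v/2,v]$. For the integral of $w\ell$, the last display handles $[u,2u]$, and $\ell(y)\le C\log(y/u)$ beyond $2u$. The bound on $a(\lambda v)$ follows from that on the supremum and from $V(\lambda v)\le\lambda^2V(v)$.

(c) Recall that $t\le xv^3$ and $\log u\le C\log n$. If $\alpha\ge3/2$, then $V(v)\le4\sqrt v$, so $R\ge x\sqrt v/(4\sqrt n)$. If $\alpha<3/2$ and $v\le u$, then $R\ge x/\sqrt n$. If $\alpha<3/2$ and $v>u$, then $\nu(v)w(v)\ge1/4$, and (b) gives $R\ge cx\ell(v)/\sqrt k$. Each case yields (c).

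(d) The change of $\alpha$ alters $w$ by a bounded factor on $[0,t\vee u]$. The same is then true of $k$, and of $m,V,\tau,a$ on $[1,t]$. Both assertions now follow from the growth bounds in (a) and (b). ∎

For a df $F$ let $\varphi(z)=\int e^{-zy}dF(y)$ and $dF_s=e^{-sy}dF/\varphi(s)$. Let $\mu_s$ and $\sigma_s^2$ be the mean and variance of $F_s$, and put $\varphi_s(\theta)=\varphi(s+i\theta)/\varphi(s)$.

**Lemma 2:** Suppose (3) holds on $[0,\infty)$. There is a constant $\theta_0\in(0,1)$ such that, for $0<s\le\theta_0$,
$$\varphi(s)\ge c,\quad \mu_s\asymp m(1/s),\quad\sigma_s^2\asymp V(1/s),\quad\int y^3dF_s\le CV(1/s)/s .$$
For $0\le s\le\theta_0$ and $0<|\theta|\le\theta_0$,
$$|\varphi_s(\theta)|\le\exp\{-c\,\theta^2V(1/(s\vee|\theta|))\}. \tag{8}$$

*Proof:* Choose $y_0\ge1$ with $Ky_0^{-\alpha_1}\le1/2$, and $\kappa\in(0,1)$ with $\kappa^{\alpha_1}\le1/(2K^2)$. Put $\theta_0=\kappa/(2y_0)$. If $M\ge1/\theta_0$ and $y\le\kappa M$, then
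$$P(y\vee2y_0<X_1\le M)\ge K^{-1}w(y\vee2y_0)-Kw(M)\ge cw(y).$$
Integration over $[0,\kappa M]$ gives
$$E[X_1;\,2y_0<X_1\le M]\ge cm(M),\qquad E[X_1^2;\,2y_0<X_1\le M]\ge cV(M).$$
We have $\varphi(s)\ge1/(2e)$, and $dF_s\ge e^{-1}dF$ on $[0,1/s]$. Taking $M=1/s$ gives the lower bound for $\mu_s$.

Let $X,X'$ be independent with law $F_s$. Then $2\sigma_s^2=E(X-X')^2$ and $1-|\varphi_s(\theta)|^2=E[1-\cos\theta(X-X')]$. Restrict these expectations to $\{X'\le y_0,\ 2y_0<X\le M\}$, with $M=1/s$ and $M=1/(s\vee|\theta|)$ respectively. This gives the lower bound for $\sigma_s^2$, and (8).

The upper bounds follow from (3) and $y^pe^{-sy}\le2(y\wedge s^{-1})^p$ for $p=1,2,3$. ∎

For two df's $F,G$, and $v=v(t,x)$, put
$$d=\bar G-\bar F,\quad I(y)=\int_0^yd,\quad \Delta=\frac1v\sup_{y\le v}|I(y)|+\sup_{v\le y\le t}|d(y)|,\quad r=x\nu(v)\Delta .$$

**Proposition 3:** Fix $K\ge1$. Suppose that $F$ satisfies (3) on $[0,\infty)$, that $G$ satisfies (3) on $[0,t]$, and that $r\le K$. Write $\rho_j=G^{*j}(t)/F^{*j}(t)$.

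(i) Let $\epsilon\in(0,1)$ and $v\ge C_\epsilon$. Then $|\rho_j-1|\le C_\epsilon(r+1/v)$ for all $j\ge\epsilon t/m(t)$ with $F^{*j}(t)\ge e^{-x}$.

(ii) Let $x,v\ge C$. There is $j_*$, not depending on $G$, with
$$e^{-x}\le F^{*j_*}(t)\le e^{-cx},\qquad|\rho_{j_*}-1|\le C(r+1/v).$$
If moreover $d\le0$ on $[0,t]$, then
$$\rho_{j_*}-1\ge c\,x\nu(v)|I(v)|/v-C\big(r/\sqrt x+1/v\big).$$

*Proof:* The values of $G$ beyond $t$ do not affect $G^{*j}(t)$, so we may redefine
$$\bar G(y)=\bar G(t)\bar F(y)/\bar F(t),\qquad y>t. \tag{9}$$
Then $G$ satisfies (3) everywhere with constant $K^3$, and
$$|d(y)|\le\Delta\quad(y\ge v),\qquad|I(y)|\le\Delta\,(v\vee y)\quad(y\ge0). \tag{10}$$
Let $\psi,\psi_s,G_s$ be the analogues of $\varphi,\varphi_s,F_s$. Lemma 2 applies to both laws with the same constants.

*Step 1: smoothing.* Let $j\ge2$. We shall meet two situations:

- (A) $s=0$, $b\ge1$ and $j\ge\epsilon\nu(b)/2$;
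- (B) $0<s\le\theta_0$, $b^2=jV(1/s)$ and $sb\ge1$.

In both, with constants depending on $\epsilon$ only in (A),
$$\big(|\varphi_s(\theta)|\vee|\psi_s(\theta)|\big)^{j-1}\le Ce^{-c|b\theta|^\gamma},\qquad|\theta|\le\theta_0. \tag{11}$$
This is trivial for $|b\theta|\le1$. Otherwise use (8) and Lemma 1(a). In (A), $j/\nu(1/|\theta|)\ge\epsilon|b\theta|^\gamma/4$. In (B), $j\theta^2V(1/s)=(b\theta)^2$ handles $|\theta|\le s$. For $|\theta|>s$ we have $j/\nu(1/|\theta|)\ge(sb)^2(|\theta|/s)^\gamma/2\ge|b\theta|^\gamma/2$.

Esseen's concentration inequality [19, Ch. 1] states that
$$\sup_yP(y\le S\le y+1)\le C\theta_0^{-1}\int_{-\theta_0}^{\theta_0}|Ee^{i\theta S}|\,d\theta .$$
For $S$ with law $F_s^{*j}$ or $G_s^{*j}$, the right side is at most $C/b$. Let $Z$ be independent of $S$, with density proportional to $y^{-4}\sin^4(\theta_0y/4)$. Then $E|Z|<\infty$, and the characteristic function of $Z$ vanishes outside $[-\theta_0,\theta_0]$. Conditioning on $Z$ gives
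$$\sup_y|P(S+Z\le y)-P(S\le y)|\le C/b. \tag{12}$$

*Step 2: the saddlepoint.* For $0<s\le\theta_0$ put
$$q(s)=\frac t{\tau(1/s)},\qquad j(s)=\frac t{\mu_s}\asymp q(s)\nu(1/s).$$
Both functions are continuous and increasing. By Lemmas 1(a) and 2,
$$\Lambda(s):=-\log\varphi(s)-s\mu_s=\int_0^sy\,\sigma_y^2\,dy\asymp1/\nu(1/s).$$
Thus $j(s)\Lambda(s)\asymp q(s)$.

Suppose $j=j(s)$ is an integer, and let $b^2=jV(1/s)$, so that $(sb)^2\asymp q(s)$. With $f(y)=e^{-s(t-y)}1_{\{y\le t\}}$,
$$F^{*j}(t)=e^{st}\varphi(s)^jJ_F=e^{-j\Lambda(s)}J_F,\qquad J_F=\int f\,dF_s^{*j}\le1 .$$
The law $F_s^{*j}$ has mean $t$ and standard deviation of order $b$. By the Berry–Esseen theorem and Lemma 2, it gives mass at least $(cM-C)/(sb)$ to $(t-M/s,t]$ whenever $M\le sb$. Fix $M$ large. There is then a constant $q_0\ge1$ such that $q(s)\ge q_0$ implies $j\ge2$, $sb\ge1$ and
$$J_F\ge c/(sb),\qquad e^{-C_0q(s)}\le F^{*j}(t)\le e^{-cq(s)}, \tag{13}$$
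where we take $C_0\ge1$.

Since $\mu_s'=-\sigma_s^2$, for $2s\le\theta_0$ we have
$$j(2s)-j(s)\ge\frac{c\,tsV(1/s)}{m(1/s)^2}=\frac{c\,q(s)}{s\,m(1/s)}\ge cq(s).$$
After enlarging $q_0$, the function $j(\cdot)$ therefore takes an integer value on $[s,2s]$ whenever $q(s)\ge q_0$. Note that $q(2s)\le8q(s)$.

Define $s_1,s_2$ by $q(s_1)=q_0$ and $q(s_2)=C_1x$, where $C_1\ge8q_0$ is so large that $j(s_2)\Lambda(s_2)>x$. As $q(1/v)=x$, we have $2s_1\le s_2\asymp1/v$, and $s_2\le\theta_0$ for large $v$. Chernoff's bound at $s_2$ gives $F^{*j}(t)<e^{-x}$ for $j\ge j(s_2)$. So only $j\le j(s_2)\le Cx\nu(v)$ matter, and for these $j\Delta\le Cr$.

*Step 3: the range $j(s_1)\le j\le j(s_2)$.* Write $j=j(s)$. Then $sv\le C$ and we are in situation (B). Put
$$\Gamma(z)=\psi(z)-\varphi(z)=-z\int_0^\infty e^{-zy}d(y)\,dy=-z^2\int_0^\infty e^{-zy}I(y)\,dy .$$
By (10), $|\Gamma(s)|\le C\Delta$, and $|\Gamma'(z)|\le C\Delta|z|^2/s^3$ on the line $\operatorname{Re}z=s$. Moreover
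$$\psi(s)\big(\psi_s(\theta)-\varphi_s(\theta)\big)=\Gamma(s+i\theta)-\Gamma(s)+\Gamma(s)\big(1-\varphi_s(\theta)\big),$$
and $|1-\varphi_s(\theta)|\le|\theta|\mu_s\le C|\theta|/s$. Hence
$$|\psi_s(\theta)-\varphi_s(\theta)|\le C\Delta\frac{|\theta|}s\Big(1+\frac{\theta^2}{s^2}\Big).$$

Let $J_G=\int f\,dG_s^{*j}$. The function $f$ is a mixture of indicators of intervals, so by (12) adding $Z$ changes $J_F$ and $J_G$ by at most $C/b$. The Fourier transform of $f$ has modulus $1/|s+i\theta|\le1/s$. Fourier inversion and (11) now give
$$|J_G-J_F|\le\frac Cb+\frac{Cj\Delta}{s^2}\int|\theta|\Big(1+\frac{\theta^2}{s^2}\Big)e^{-c|b\theta|^\gamma}d\theta\le\frac Cb+\frac{Cj\Delta}{(sb)^2}.$$
Dividing by $J_F$ and using (13),
$$\rho_j=\Big(\frac{\psi(s)}{\varphi(s)}\Big)^j(1+\vartheta),\qquad|\vartheta|\le C\Big(\frac1v+\frac r{\sqrt{q(s)}}\Big). \tag{14}$$
The first factor is $\exp(O(j\Delta))=1+O(r)$. This proves (i) in the present range.

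*Step 4: the range $\epsilon t/m(t)\le j<j(s_1)$.* Compare $j$ with an integer $j(s)$, $s\in[s_1,2s_1]$. By monotonicity and (13), $F^{*j}(t)\ge c$. It therefore suffices to bound the absolute error.

Let $b=\tau^{-1}(t)\ge v$. Then $m(t)\le m(b)+tw(b)\le2m(b)$, so $j\ge\epsilon\nu(b)/2$. We are in situation (A), and $j\ge2$ for large $v$. By (11), the convolution of $G^{*l}*F^{*(j-1-l)}$ with the law of $Z$ has a density $p_l$ with $p_l\le C/b$ and $|p_l'|\le C/b^2$. Telescoping and (12) give
$$|G^{*j}(t)-F^{*j}(t)|\le\frac Cb+\sum_{l=0}^{j-1}\Big|\int_0^\infty d(y)p_l(t-y)\,dy\Big| .$$
The part of each integral over $[v,\infty)$ is at most $\Delta$. Integrating by parts, the part over $[0,v]$ is at most $Cv\Delta(1/b+v/b^2)\le C\Delta$. This completes (i).

*Step 5: proof of (ii).* Let $x\ge8C_0q_0$. By Step 2 there is $s$ with $x/(8C_0)\le q(s)\le x/C_0$ for which $j_*=j(s)$ is an integer. Then $c/v\le s\le1/v$ and $j_*\asymp x\nu(v)$. The first two claims follow from (13) and (14).

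If $d\le0$ on $[0,t]$, then $d\le0$ everywhere by (9). Hence
$$(\psi(s)/\varphi(s))^{j_*}\ge1+j_*\Gamma(s)\ge1+j_*s\,e^{-1}|I(v)| .$$
The left side is also at most $C$, so (14) gives the last claim. ∎

*Proof of Theorem 1:* Since $L\le1$, we may assume that $R\le1$ and that $v$ is large. Put $p=\bar F(u)\asymp k/n$. By (2), uniformly in $y\ge u$,
$$\bar F(y)=p\,(y/u)^{-\alpha}\big(1+O(u^{-\delta})\big),$$
and $u^{-\delta}\le Ck^{-1/2}$ by admissibility. It follows that $E\log_+(X_1/u)=p\xi(1+O(k^{-1/2}))$ and $E\log_+^2(X_1/u)\le Cp$. Chebyshev's inequality gives $\bar F_n(u)/p=1+O_P(k^{-1/2})$, and then (4).

Take $G=\widehat F$. The process $\bar F_n(y)/\bar F(y)$ is a martingale in $y$, with variance at most $1/(np)$ at $y=u$. We use Doob's inequality on $[0,u]$. Beyond $u$ we use (4) and the fact that $1+\lambda(y/u-1)$ lies between $y/u$ and $\lambda y/u$. The result is
$$\sup_{y\ge0}\frac{|\log(\bar G(y)/\bar F(y))|}{\ell(y)}=O_P(k^{-1/2}). \tag{15}$$
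By Lemma 1(c), $\ell(t)\le C\sqrt k$. So $G$ satisfies (3) on $[0,t]$ with a constant that is $O_P(1)$, and
$$|d(y)|\le O_P(1)\,w(y)\ell(y)/\sqrt k,\qquad u\le y\le t. \tag{16}$$

Below $u$ we use the following maximal inequality [21, Theorems 2.6.7 and 2.14.1]. Over a pointwise measurable Vapnik–Chervonenkis class with envelope $\Phi$, the expected maximal deviation of empirical means from true means is at most $C(E\Phi^2/n)^{1/2}$. The classes $\{X\wedge y:y\le u\wedge v\}$ and $\{1_{X>y}:y\ge v\}$ are totally ordered, so they qualify. Thus
$$\sup_{y\le u\wedge v}|I(y)|=O_P\Big(\sqrt{V(u\wedge v)/n}\Big),$$
and, if $v\le u$,
$$\sup_{v\le y\le u}|d(y)|=O_P\Big(\sqrt{w(v)/n}\Big)=O_P\big(a(v)/v\big).$$
Together with (16) and Lemma 1(b), these bounds give $\Delta=O_P(a(v)/v)$, that is,
$$r=O_P(R). \tag{17}$$

Finally, for any law satisfying (3) on $[0,t]$, Markov's inequality applied to $\sum(X_i\wedge t)$ gives
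$$P(S_j>t)\le Kj\,m(t)/t. \tag{18}$$
So $Q_j\le1/2$ implies $j\ge t/(2Km(t))$, and Proposition 3(i) finishes the proof. ∎

*Proof of Theorem 2:* Take $u=u_n$, so that $k=u^{2\delta}$ and $R=R^*$. Put $\omega=u\wedge v$, which we may assume is at least $2$. Define
$$g_1(y)=\frac{(y\wedge\omega-1)_+}{\sqrt{nV(\omega)}},\qquad g(y)=g_1(y)+\frac{\log_+(y/u)}{\sqrt k},\qquad h=\frac{h_0}{1+R},$$
where $h_0$ is a small constant. We compare the two laws
$$\bar F=w,\qquad\bar G=we^{-hg}.$$
Note that $g_1\le\sqrt{\nu(\omega)/n}\le k^{-1/2}$, and so $g\le\ell/\sqrt k$.

*Both laws lie in the class.* This is clear for $F$. Put $\alpha'=\alpha+h/\sqrt k$. By Lemma 1(c), for small $h_0$ we have $\alpha'-\alpha\le1/\log(nt)$ and $hg(t)\le1$. Let $c_G=u^{h/\sqrt k}e^{-hg_1(\omega)}$, which tends to $1$. For $y\ge u$ we have $y^{\alpha'}\bar G(y)=c_G$. For $1\le y\le u$,
$$|\log(y^{\alpha'}\bar G(y)/c_G)|\le hu^{-\delta}\big(1+\log(u/y)\big)\le Chy^{-\delta}.$$
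Thus $G\in\mathcal F(\alpha')$ when $h_0$ is small and $n$ is large.

*The samples are hard to distinguish.* On $(1,\infty)$ we have $dG/dF=(1+\zeta)e^{-hg}$, where $\zeta(y)=hyg'(y)/\alpha\ge0$. Moreover $E\,hg(Y)=h\int g'w=E\zeta(Y)$. The Kullback–Leibler divergence is therefore
$$E\big[\zeta(Y)-\log(1+\zeta(Y))\big]\le\frac{h^2}{2\alpha^2}\Big(\frac{E[Y^2;Y<\omega]}{nV(\omega)}+\frac{w(u)}k\Big)\le\frac{h^2}{\alpha^2n}.$$
By Pinsker's inequality, for small $h_0$ the laws of the two samples are within $1/2$ in total variation.

*The overload probabilities differ.* On $[0,t]$ we have $hwg/2\le-d\le hwg$. Since $\omega\ge2$,
$$\int_0^\omega wg_1\asymp\sqrt{V(\omega)/n}.$$
With Lemma 1(b), this gives $\sup_{y\le v}|I(y)|=|I(v)|\asymp ha(v)$.

Next, $wg\le Ca(v)/v$ on $[v,\infty)$. For $y\ge u\vee v$ this is Lemma 1(b). For $v\le y\le u$ it follows from $wg\le w(v)\sqrt{\nu(v)/n}\le a(v)/v$.

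Hence $r\le ChR\le Ch_0$, and Proposition 3(ii) applies with $K=e$. It gives
$$chR-C\big(hR/\sqrt x+1/v\big)\le\rho_{j_*}-1\le C(hR+1/v),$$
with constants independent of $h_0$. Also $hR\ge h_0(1\wedge R)/2$.

Fix $h_0$ small, then $x_0$ large, and then the constant in the hypothesis on $1/v$ small. We obtain $\rho_{j_*}=1+\chi$ with $c(1\wedge R)\le\chi\le1$, and $e^{-x}\le F^{*j_*}(t)\le1/4$. So $j_*$ enters the loss under both laws. No number has relative error below $\chi/4$ for both $F^{*j_*}(t)$ and $G^{*j_*}(t)$. By the total variation bound, $L\ge\chi/4$ with probability at least $1/4$ under one of the two laws. ∎

*Proof of Theorem 3:* By Table I, (6) is equivalent to $R^*(t,1)\to0$. By Lemma 1(d), it is then equivalent to $R^*(t,x)\to0$ for any fixed $x$. Also $v(t,x)\to\infty$ for fixed $x$.

*Necessity.* If (6) fails, apply Theorem 2 with $x=x_0$ along a subsequence on which $R^*\ge c$. Under one of the laws, the absolute error is at least $ce^{-x_0}$ with probability at least $1/4$.

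*Sufficiency.* Fix $\eta,\epsilon>0$ and a large $x$, and take $G=\widehat F$. By (15) and (17), there is $K$, independent of $\epsilon$ and $x$, such that for large $n$ the following holds with probability at least $1-\eta$: the hypotheses of Proposition 3 are satisfied and $r=o(1)$. On this event there are three cases.

- If $j<\epsilon t/m(t)$, then $|\widehat Q_j-Q_j|\le K\epsilon$ by (18).
- If $Q_j<e^{-x}$, then $j>j_*$. By Proposition 3(ii), both $Q_j$ and $\widehat Q_j$ are at most $2e^{-cx}$.
- For the remaining $j$, the error is uniformly $o(1)$ by Proposition 3(i).

Now let $\epsilon\to0$ and $x\to\infty$.

*Proof of (7).* We use a one-big-jump argument in the manner of Heyde [13]. Take $x=1$ and modify $G=\widehat F$ as in (9). Condition (6) implies $\log t=o(\sqrt{k_n})$. By (15), (17) and the part just proved, the quantities
$$\sup_y|\bar G(y)/\bar F(y)-1|,\qquad r,\qquad\sup_j|G^{*j}(t)-F^{*j}(t)|$$
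tend to zero in probability. It is thus enough to take deterministic sequences $F,G$ along which they tend to zero, and any sequence $j$, and to prove that $P_G(S_j>t)\sim P_F(S_j>t)$. Passing to subsequences, we may assume $P_F(S_j>t)\to0$, since the claim is immediate when this probability is bounded below.

From now on $\alpha$ denotes the index of $F$. It stays below $2$ and away from $2$, so $V(y)\asymp y^{2-\alpha}$. Put $m_F(y)=\int_0^y\bar F$, and define $z\in(0,t)$ by
$$z+jm_F(z)=t .$$

We first show that $p:=jz^{-\alpha}\to0$. Otherwise, along a subsequence, $z\le Mb$ with $b=j^{1/\alpha}$ and $M\ge1$ fixed. Then $t\le Mb+jm_F(Mb)$. A sum of $j-1$ of the variables $X_i\wedge Mb$ has variance at most $C(Mb)^2$. By Chebyshev's inequality it is at least $t-C'Mb$ with probability at least $1/2$. Take a constant $M'\ge C'M$ so large that $p'=j\bar F(M'b)\le1/2$. Bonferroni's inequality gives
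$$P_F(S_j>t)\ge p'/2-p'^2/2\ge p'/4\ge c,$$
a contradiction.

So $p\to0$ and $z\to\infty$. Moreover $t\le z+Cp\,\tau(z)\le2\tau(z)$ eventually. Hence $z\ge cv$ and $j\le Kt/m(z)\le C\nu(v)$. By (10), $j|I(z)|\le Crz=o(z)$, that is,
$$t-jm_G(z)=z+o(z).$$

The rest of the argument applies to either law. Fix $\epsilon\in(0,1/3)$ and put $Y_i=X_i\wedge\epsilon z$. Since $jzw(\epsilon z)=o(z)$ and $EY_1=o(z)$, a sum of $j$ or of $j-1$ of the $Y_i$ has mean $t-z+o(z)$. Its variance is $O(pz^2)$. We have three estimates.

- By Bennett's inequality, $P(\sum_{i\le j}Y_i>t)\le(C_\epsilon p)^{1/(2\epsilon)}=o(p)$.
- Two or more of the $X_i$ exceed $\epsilon z$ with probability $O(p^2)$.
- For each $i$, the sum $\sum_{l\ne i}Y_l$ is independent of $X_i$, and lies within $\epsilon z$ of its mean except with probability $O(p)$.

Therefore
$$jP\big(X_1>(1+2\epsilon)z\big)-o(p)\le P(S_j>t)\le jP\big(X_1>(1-2\epsilon)z\big)+o(p).$$
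Use (2) and $\bar G/\bar F\to1$, and let $\epsilon\to0$. Under both laws $P(S_j>t)\sim j\bar F(z)$, which proves (7). ∎

*Proof of Theorem 4:* Since $R^*\le1$, Lemma 1(c) gives $k_0\le Ck_n$. By (2), the upper $p$-quantile of $F$ is $(c_F/p)^\xi(1+O(p^{\delta\xi}))$ as $p\to0$, uniformly over the class.

By the quantile transformation and Rényi's representation, Hill's estimator of $\xi$ equals $\xi$ times a mean of $k_0$ independent standard exponential variables, plus an error $O_P((k_0/n)^{\delta\xi})$. Since $(k_n/n)^{\delta\xi}=k_n^{-1/2}$, we get
$$\tilde\alpha-\alpha=O_P(k_0^{-1/2})=O_P(1/\log(nt)).$$

By Lemma 1(d), there is $C'$ such that the following holds with probability at least $1-\eta/2$. For all $u\in[2,n^{1/\alpha_1}]$, the values of $k$ and $R$ computed with $\tilde\alpha$ are within a factor $C'$ of the true ones.

On this event, if $C\ge C'$ and $n$ is large, $u_n$ meets both requirements in the definition of $\hat u$. Hence $\hat u\ge u_n$. At $\hat u$ the true values satisfy $k\ge\log^3n/C'\ge\log^2n$ and $R\le C'\varepsilon$. In particular $\hat u$ is admissible. Theorem 1, applied conditionally on the half of the record that produced $\tilde\alpha$, completes the proof. ∎

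## REFERENCES

[1] K. B. Athreya, "Bootstrap of the mean in the infinite variance case," *Ann. Statist.* 15, 724–731, 1987.

[2] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.* 31, 1015–1027, 1960.

[3] M. Bebbington, Y. Davydov and R. Zitikis, "Estimating the renewal function when the second moment is infinite," *Stoch. Models* 23, 27–48, 2007.

[4] A. Carpentier and A. K. H. Kim, "Adaptive and minimax optimal estimation of the tail coefficient," *Statist. Sinica* 25, 1133–1144, 2015.

[5] A. Cornea-Madeira and R. Davidson, "A parametric bootstrap for heavy-tailed distributions," *Econometric Theory* 31, 449–470, 2015.

[6] K. B. Erickson, "The strong law of large numbers when the mean is undefined," *Trans. Amer. Math. Soc.* 185, 371–381, 1973.

[7] A. Feuerverger, "On the empirical saddlepoint approximation," *Biometrika* 76, 457–464, 1989.

[8] E. W. Frees, "Nonparametric renewal function estimation," *Ann. Statist.* 14, 1366–1378, 1986.

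[9] R. Grübel and S. M. Pitts, "Nonparametric estimation in renewal theory I: the empirical renewal function," *Ann. Statist.* 21, 1431–1451, 1993.

[10] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction*. Springer, 2006.

[11] P. Hall and B.-Y. Jing, "Comparison of bootstrap and asymptotic approximations to the distribution of a heavy-tailed mean," *Statist. Sinica* 8, 887–906, 1998.

[12] P. Hall and A. H. Welsh, "Best attainable rates of convergence for estimates of parameters of regular variation," *Ann. Statist.* 12, 1079–1084, 1984.

[13] C. C. Heyde, "On large deviation probabilities in the case of attraction to a non-normal stable law," *Sankhyā A* 30, 253–258, 1968.

[14] Z. Huang, H. Lam and Z. Liu, "Propagation of input tail uncertainty in rare-event estimation: a light versus heavy tail dichotomy," arXiv:2401.00172.

[15] N. C. Jain and W. E. Pruitt, "Lower tail probability estimates for subordinators and nondecreasing random walks," *Ann. Probab.* 15, 75–101, 1987.

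[16] J. Johansson, "Estimating the mean of heavy-tailed distributions," *Extremes* 6, 91–109, 2003.

[17] A. Necir, A. Rassoul and D. Meraghni, "POT-based estimation of the renewal function of interoccurrence times of heavy-tailed risks," *J. Probab. Stat.*, Article 965672, 2010.

[18] L. Peng, "Estimating the mean of a heavy tailed distribution," *Statist. Probab. Lett.* 52, 255–264, 2001.

[19] V. V. Petrov, *Limit Theorems of Probability Theory*. Oxford University Press, 1995.

[20] A. Rassoul, "Estimating of the renewal function with heavy-tailed claims," *Int. J. Math. Comput. Sci.* (WASET) 6, no. 2, 2012.

[21] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.
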